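# A Short Proof of When the Neyman Allocation Loses with Small Pilots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Rafi (2024) show that a Neyman Allocation estimated from a small pilot loses to balanced randomization on an interval of standard deviation ratios, whose width is governed by kurtosis. We derive both conclusions from one observation: on a suitable scale, the radius of the interval is the root mean squared error of the pilot's estimate of the ratio. The interval then follows by monotonicity, and its width from a moment calculation, with no delta method. We also correct the kurtosis expansion, which fails for some bounded outcomes. Under finite fourth moments, it holds exactly when the asymptotic variance is finite for at least one pilot size.

*JEL Classification:* C21, C90

*Keywords:* Neyman Allocation, pilot studies, inverse moments

## 1 Introduction

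The Neyman Allocation (Neyman 1934) divides a sample between treatment and control in proportion to the standard deviations of their outcomes. The feasible Neyman Allocation (FNA) estimates these from a pilot. If the pilot is small, the estimates may be noisy enough that an even split does better.

The main theorem of Cai and Rafi (2024), henceforth CR, says when this happens. Its first part (their Proposition 4.4) identifies the set $C_m$ of standard deviation ratios at which the FNA loses, given a pilot of size $m$. Its second part (their Proposition 4.5) expands the endpoints of $C_m$ in terms of kurtosis. We prove both parts from first principles, including the limit theorem on which they rest.

Our argument treats balance as the Neyman Allocation of a researcher who guesses that the ratio is one. Any guess that is off by a factor $z$ costs a fixed multiple of $d(z)^2$, where $d(z)=\sqrt z-1/\sqrt z$. Both parts of the theorem thus concern a single $L^2$ norm.

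For the first part, CR's calculation is already short, and our saving is modest: the same algebra is arranged so that no quadratic inequality needs solving. The main saving is in the second part. CR use a central limit theorem for the pilot variances, two rounds of the delta method, a second-order delta method, and then a passage from weak convergence to convergence of means. We replace this chain by one factorization and the triangle inequality, together with a short bound for pilots whose outcomes are nearly tied.

The second part is false as printed, so we cannot prove its literal statement. CR assert that sub-Gaussian tails justify the convergence of means, but tails do not control small denominators. Their proof also uses $m$ for the size of each arm, whereas their statement uses it for the whole pilot. With the sample size corrected, we prove the expansion for every sub-Gaussian distribution for which it is true, and we need only four moments.

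Several ingredients have precedents. The cost of estimating the Neyman Allocation was studied by Sukhatme (1935) and Evans (1951). Identity (3.1) below is the remainder in the Cauchy–Schwarz derivation of that allocation (Stuart 1954). It is equivalent to a formula in CR's proof and to equation (2.2) of Yamin (2026). Lin, Ham and Bojinov (2026, Theorem 3.1) also compare adaptive and uniform designs through their distances from the optimum. They use a different estimator and obtain a closed form for normal outcomes.

Our treatment of near ties is closest to Jonsson (2011). He shows that if the $t$-statistic converges in distribution, then an absolute moment converges as soon as it is finite for one sample size. Our finiteness condition is the analogue of his. Summing over non-constant subsamples appears in the proof of his Theorem 4.1, and the link with concentration in Remarks 4.2 and 4.3 parallels his Theorem 5.1.

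Section 2 sets out the model and Section 3 illustrates the idea. Section 4 states the results and Section 5 concludes. Proofs are in the appendix.

## 2 Framework

We maintain CR's assumptions throughout.

**Assumption 2.1.** The potential outcomes $(Y(0),Y(1))\sim F$ have means $\mu(a)$ and variances $0<\sigma^2(a)<\infty$, for $a\in\{0,1\}$.

**Assumption 2.2.** The pilot comprises $m$ i.i.d. draws from $F$, with assignments independent of those draws.

**Assumption 2.3.** The main wave comprises $n$ i.i.d. draws from $F$, independent of the pilot.

Let $m_a$ be the size of pilot arm $a$. Let $\tilde\sigma^2(a)$ be its usual unbiased sample variance, set to zero if $m_a<2$. Arm sizes may be random, provided that both are at least two with positive probability. Write
$$r=\frac{\sigma(1)}{\sigma(0)},\qquad S_a=\frac{\tilde\sigma(a)}{\sigma(a)},\qquad D=\{S_0>0,\ S_1>0\},\qquad \pi_m=\mathbb P(D)>0 .$$

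Given $p\in(0,1)$, the main wave treats $\lfloor np\rfloor$ units chosen uniformly at random. The difference in means $\hat\theta_p$ estimates $\theta=\mu(1)-\mu(0)$, and is set to zero if an arm is empty. We compare two rules.

- **Balanced Allocation:** $p=1/2$.
- **Feasible Neyman Allocation:** $\tilde p=\tilde\sigma(1)/(\tilde\sigma(1)+\tilde\sigma(0))$ on $D$. Off $D$, as in CR, $\tilde p=1/2$.

We write $\mathbb E[U;A]$ for the integral of $U$ over an event $A$, and $\|U\|_q$ for the $L^q$ norm.

## 3 Toy Example

A fixed share $p$ gives asymptotic variance $s^2(p)=\sigma^2(1)/p+\sigma^2(0)/(1-p)$. Write the treatment odds as $p/(1-p)=rz$, so that $z=1$ is the Neyman Allocation. Since $1/p=1+1/(rz)$ and $1/(1-p)=1+rz$,
$$s^2(p)=\big(\sigma(0)+\sigma(1)\big)^2+\sigma(0)\sigma(1)\,d(z)^2,\qquad d(z)=\sqrt z-\frac1{\sqrt z}. \tag{3.1}$$
The function $d$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$, and $d(1/z)=-d(z)$.

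Suppose that a pilot always misjudges $r$ by a factor of two, in either direction. It then pays $d(2)^2$. Balance has $z=1/r$ and pays $d(r)^2$. So the pilot is no better than balance exactly when $r\in[1/2,2]$. For a real pilot, we need only replace $d(2)$ by a root mean square.

## 4 Theoretical Results

### 4.1 Review of the Fixed-Pilot Limit

CR take the following result from Cytrynbaum (2021). We include a direct proof.

**Proposition 4.1.** *If $m$ is fixed and $n\to\infty$, then $\sqrt n(\hat\theta_{\tilde p}-\theta)$ converges in distribution to $s(\tilde p)N$, where $N$ is standard normal and independent of $\tilde p$. The same holds with $1/2$ in place of $\tilde p$.*

The asymptotic variances to be compared are therefore $\mathbb E[s^2(\tilde p)]$, which may be infinite, and $s^2(1/2)$.

### 4.2 When Does the FNA Lose?

**Definition 4.1.** Fix the pilot design and the laws of the standardized outcomes $X(a)=(Y(a)-\mu(a))/\sigma(a)$. Let $C_m$ be the set of $r>0$ for which $\mathbb E[s^2(\tilde p)]\ge s^2(1/2)$.

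**Definition 4.2.** On $D$, let $Z_m=S_1/S_0$. Put
$$B_m=\tfrac12\,\mathbb E\big[Z_m+Z_m^{-1}\,\big|\,D\big],\qquad \tau_m=\mathbb E\big[d(Z_m)^2\,\big|\,D\big]^{1/2}=\sqrt{2(B_m-1)} .$$

These quantities do not depend on $r$. When $\pi_m=1$, our $B_m$ is that of CR. When $\pi_m<1$, as with binary outcomes, their definition involves division by zero, which the conditioning removes.

**Proposition 4.2.** *We have $C_m=\{r>0:|d(r)|\le\tau_m\}$. Thus $C_m=(0,\infty)$ if $B_m=\infty$. Otherwise,*
$$C_m=\Big[\frac1{c_m},\,c_m\Big],\qquad c_m=B_m+\sqrt{B_m^2-1},\qquad |C_m|=2\sqrt{B_m^2-1}.$$
*Moreover $B_m>1$, so that $c_m>1$ and $|C_m|>0$, except possibly when both outcomes are two-valued and $m_0,m_1\le3$ almost surely on $D$.*

**Remark 4.1.** The exception forces $\pi_m<1$, so it never arises when CR's $B_m$ is well defined. It cannot be dropped: Bernoulli$(1/2)$ outcomes with $m_0=m_1=2$ give $Z_m=1$ on $D$.

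For the expansion we take non-random arm sizes, as CR's proof does, but allow them to differ. Let
$$k=\min(m_0,m_1),\qquad \kappa_a=\mathbb E[X(a)^4],\qquad v_m=\frac14\Big(\frac{\kappa_0-1}{m_0}+\frac{\kappa_1-1}{m_1}\Big).$$

**Proposition 4.3.** *Suppose that $\kappa_0,\kappa_1<\infty$. If $B_m<\infty$ for at least one pair of arm sizes, then as $k\to\infty$,*
$$C_m=\Big[\,1-\sqrt{v_m}+o(k^{-1/2}),\ \ 1+\sqrt{v_m}+o(k^{-1/2})\,\Big].$$
*Otherwise, $C_m=(0,\infty)$ for all $m_0,m_1\ge2$.*

With $k$ units in each arm, $v_m=V/k$, where $V=(\kappa_0+\kappa_1-2)/4$ is CR's constant. In terms of the total pilot size, the leading term is therefore $\sqrt{2V/m}$ rather than the printed $\sqrt{V/m}$. CR's simulations agree with the correction. For normal outcomes they report $C_{50}=[0.81,1.23]$, and the two formulas give half-widths $0.20$ and $0.14$.

**Remark 4.2.** Sub-Gaussian tails do not rule out the second case. Let both outcomes be distributed as $e^{-1/U}$, with $U$ uniform on $(0,1)$. They are bounded and have no atoms. For $u\in(0,1)$, all control outcomes in the pilot lie in $(0,e^{-1/u}]$ with probability $u^{m_0}$, and then $\tilde\sigma(0)\le e^{-1/u}$. Hence
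$$\mathbb E[1/\tilde\sigma(0)]\ge u^{m_0}e^{1/u}\to\infty\qquad\text{as }u\downarrow0 .$$
So $2B_m\ge\mathbb E[S_1]\,\mathbb E[1/S_0]=\infty$ at every pilot size, contrary to CR's Proposition 4.5.

**Remark 4.3.** The first case is the usual one. By independence of the arms,
$$2\pi_mB_m=\sum_{a=0}^1\mathbb E[S_{1-a}]\;\mathbb E[S_a^{-1};S_a>0]. \tag{4.1}$$
The last factor is finite if $Y(a)$ takes finitely many values. It is also finite if $Y(a)$ has an $\alpha$-Hölder distribution function and $\alpha(m_a-1)>1$. Indeed, $S_a\le t$ puts every observation in the arm within $O(t)$ of the first, which has probability $O(t^{\alpha(m_a-1)})$. The expansion therefore covers binary, normal and chi-squared outcomes.

### 4.3 Efficiency Loss

The same calculation recovers CR's Propositions 4.6 and 4.7, with the corresponding corrections. Let $\mathcal L^d=\mathbb E[s^2(\tilde p)]-s^2(1/2)$ and $\mathcal L^r=1+\mathcal L^d/s^2(1/2)$.

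**Corollary 4.4.** *Let $m_0,m_1\ge2$ be non-random.*

1. *$\mathcal L^d=\pi_m\big[2(B_m-1)\sigma(0)\sigma(1)-(\sigma(1)-\sigma(0))^2\big]$.*
2. *In the first case of Proposition 4.3, $\mathcal L^d=v_m\sigma(0)\sigma(1)-(\sigma(1)-\sigma(0))^2+o(1/k)$.*
3. *Over all $F$ with variances at most $K$, $\sup\mathcal L^d=\infty$ and $\inf\mathcal L^d=-K$. Over all $F$, $\sup\mathcal L^r=\infty$ and $\inf\mathcal L^r=1/2$.*

## 5 Conclusion

The FNA loses to balance when the pilot estimates the ratio of standard deviations less accurately, on the scale $d$, than the constant guess of one. Under finite fourth moments, kurtosis determines this error to first order. The only exception is that near ties can make the error infinite at every pilot size.

## Appendix A: Proofs

### A.1 Proof of Proposition 4.1

Given the pilot, the two main-wave arms are independent i.i.d. samples of sizes $\lfloor n\tilde p\rfloor$ and $n-\lfloor n\tilde p\rfloor$, where $0<\tilde p<1$. By the central limit theorem,
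$$\mathbb P\big(\sqrt n(\hat\theta_{\tilde p}-\theta)\le t\,\big|\,\text{pilot}\big)\to\Phi\big(t/s(\tilde p)\big),$$
where $\Phi$ is the standard normal distribution function. Take expectations, using bounded convergence. The argument also applies to the constant $1/2$. ∎

### A.2 Proof of Proposition 4.2

In (3.1), balance has $z=1/r$. The FNA has $z=Z_m$ on $D$ and coincides with balance off $D$. Hence
$$\mathbb E[s^2(\tilde p)]-s^2(1/2)=\pi_m\,\sigma(0)\sigma(1)\,\big(\tau_m^2-d(r)^2\big), \tag{A.1}$$
so $C_m=\{r:|d(r)|\le\tau_m\}$. For finite $\tau_m$ this is $[1/c_m,c_m]$, where $d(c_m)=\tau_m$. Squaring gives $c_m+1/c_m=2B_m$, and hence $c_m-1/c_m=2\sqrt{B_m^2-1}$. These two equations give the stated formulas.

It remains to check that $Z_m$ is not identically one, a point that CR take for granted. Suppose $B_m=1$, so that $S_0=S_1$ almost surely on $D$. Condition on $D$ and on any pilot assignment of positive probability with $m_0,m_1\ge2$. Then $S_0$ and $S_1$ are independent and equal, hence constant. By continuity, all non-constant $m_a$-tuples from the support of $Y(a)$ have the same sample variance.

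Three support points $x<y<z$ would contradict this, through $(x,y,\dots,y)$ and $(x,z,\dots,z)$. So would $m_a\ge4$, because the sample variances of $(x,y,\dots,y)$ and $(x,x,y,\dots,y)$ are in the ratio $(m_a-1):2(m_a-2)$. ∎

### A.3 Proof of Proposition 4.3

The second case follows from Proposition 4.2. In the first case, the endpoints of $C_m$ are $d^{-1}(\pm\tau_m)$, and $d(1)=0$, $d'(1)=1$. Since $v_m=O(1/k)$, it suffices to show that
$$\tau_m=\sqrt{v_m}+o(k^{-1/2}). \tag{A.2}$$
Let $G=\{S_0,S_1\ge\varepsilon\}$, where $\varepsilon\in(0,1)$ is a constant chosen in Step 2.

**Step 1: the main term.** Let $X_1,\dots,X_{m_a}$ be the standardized outcomes in arm $a$, and let $\bar\xi_a$ be the average of $\xi_i=X_i^2-1$. Expanding the sample variance gives its Hoeffding (1948) decomposition,
$$S_a^2=1+\bar\xi_a-\binom{m_a}{2}^{-1}\sum_{i<l}X_iX_l .$$
The products $X_iX_l$ are centered and orthonormal, so the last term has $L^2$ norm $O(1/k)$. In particular, $\mathbb E[S_a^2]=1$, $S_a\to1$ in probability, and $\pi_m\ge\mathbb P(G)\to1$. Now factor
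$$d(Z_m)\mathbf 1_G=(S_1^2-S_0^2)\Big(\frac12+R\Big),\qquad R=\frac{\mathbf 1_G}{(S_0+S_1)\sqrt{S_0S_1}}-\frac12,$$
where terms containing $\mathbf 1_G$ are zero off $G$. The variable $R$ is uniformly bounded and tends to zero in probability, so $\|R\|_4\to0$. By independence, $\|\tfrac12(\bar\xi_1-\bar\xi_0)\|_2=\sqrt{v_m}$. The triangle inequality therefore gives
$$\Big|\,\|d(Z_m)\mathbf 1_G\|_2-\sqrt{v_m}\,\Big|\le\|\bar\xi_0R\|_2+\|\bar\xi_1R\|_2+O(1/k). \tag{A.3}$$

Given $\eta>0$, truncate and recenter to write $\xi_i=\xi_i'+\xi_i''$, with both parts centered, $\xi_i'$ bounded and $\|\xi_i''\|_2\le\eta$. Expanding the fourth power gives $\mathbb E(\sum_i\xi_i')^4\le3m_a^2\|\xi_1'\|_4^4$. By Cauchy–Schwarz,
$$\sqrt{m_a}\,\|\bar\xi_aR\|_2\le3^{1/4}\|\xi_1'\|_4\|R\|_4+\eta\|R\|_\infty .$$
Letting $k\to\infty$ and then $\eta\to0$ shows that the right side of (A.3) is $o(k^{-1/2})$.

**Step 2: near ties.** We have $d(Z_m)^2\le\max_aS_a/\min_aS_a$ and $\mathbb E[S_a]\le1$. By independence,
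$$\mathbb E[d(Z_m)^2;D\setminus G]\le\sum_{a=0}^1\mathbb E[S_a^{-1};0<S_a<\varepsilon]. \tag{A.4}$$

Fix an arm $a$. For a set $I$ of its units, let $Q(I)=\min_c\sum_{i\in I}(X_i-c)^2$. The whole arm has value $Q=(m_a-1)S_a^2$. A minimum of a sum is at least the sum of the minima, so $Q$ is at least the total of $Q(I)$ over any family of disjoint sets.

By hypothesis and (4.1), there is a fixed $j\ge2$ such that $M=\mathbb E[Q(I)^{-1/2};Q(I)>0]$ is finite when $|I|=j$. Let $m_a\ge j$. For each $I$ of size $j$, fix a family $\mathcal P_I$ of $\lfloor(m_a-j)/2\rfloor$ disjoint pairs outside $I$. If $0<S_a<\varepsilon$, then $Q\le\varepsilon^2m_a$ and some such $I$ has $Q(I)>0$. On this event, therefore,
$$S_a^{-1}\le\sqrt{m_a}\,Q^{-1/2}e^{\varepsilon^2m_a-Q}\le\sqrt{m_a}\,e^{\varepsilon^2m_a}\sum_{|I|=j,\ Q(I)>0}Q(I)^{-1/2}\prod_{J\in\mathcal P_I}e^{-Q(J)} .$$
The factors in each summand are independent. With $\lambda=\mathbb E[e^{-(X_1-X_2)^2/2}]<1$, we obtain
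$$\mathbb E[S_a^{-1};0<S_a<\varepsilon]\le M\,m_a^{\,j+1/2}\,e^{\varepsilon^2m_a}\,\lambda^{\lfloor(m_a-j)/2\rfloor}.$$
Choose $\varepsilon$ so that $e^{2\varepsilon^2}\lambda<1$ for both arms. Then (A.4) is exponentially small in $k$.

Together, the two steps give $\sqrt{\pi_m}\,\tau_m=\sqrt{v_m}+o(k^{-1/2})$. Since $\pi_m\to1$, (A.2) follows. ∎

### A.4 Proof of Corollary 4.4

Part 1 restates (A.1). Part 2 follows from part 1 and (A.2), because $1-\pi_m$ is exponentially small: in each arm, $\mathbb P(S_a=0)\le\mathbb P(X_1=X_2)^{\lfloor m_a/2\rfloor}$.

For part 3, a rescaling of the distribution in Remark 4.2 attains both suprema. Part 1 gives $\mathcal L^d\ge-\max_a\sigma^2(a)$, which implies both lower bounds. To approach them, let each outcome be uniform on $L$ equally spaced points, so that $B_m<\infty$. Take $\sigma^2(0)=K$ and let $\sigma(1)\to0$. Then $\mathcal L^d\to-\pi_mK$ and $\mathcal L^r\to1-\pi_m/2$. Finally, $\pi_m\to1$ as $L\to\infty$. ∎
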